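# On the Benefits of Adversarial Robustness for Actionable Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Models that make consequential decisions are expected to withstand adversarial perturbations and to offer recourse to the people they reject. Earlier studies found that recourse becomes costlier and less often valid as robustness increases, and concluded that the two goals conflict. In this work, we ask what robustness implies for the best possible recourse method, with no assumption on the model's architecture or training. We prove that robustness *guarantees* recourse that is sparse and easy to find. Suppose that the $d$ features come from a Lipschitz decoder of a Gaussian latent variable, and that most accepted individuals are robust to $\ell_p$ perturbations of radius $\epsilon$, where $p>2$. Then most individuals have a recourse of constant Euclidean cost that changes $k=O(\epsilon^{-2p/(p-2)})$ features, and an efficient method finds it with $O(k\log(ed/k))$ label queries. For $\ell_\infty$ robustness, this is $O(\epsilon^{-2})$ features and $O(\epsilon^{-2}\log d)$ queries. Both bounds are optimal. Without robustness, or with $p\le2$, both become $\Theta(d)$. If only a fixed positive fraction of the population is robustly accepted, polylogarithmically many queries still serve almost everyone. For independent features, we also determine the worst-case expected number of features that must change, with the sharp constant.

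## 1 Introduction

A person who is denied a loan by a predictive model wants to know what to change. The answer is useful only if the change is small, involves few features and reverses the decision (Wachter et al. 2017; Ustun et al. 2019). The lender, meanwhile, does not want insignificant perturbations to reverse decisions, and may use adversarial training to prevent them (Madry et al. 2018).

Krishna, Agarwal, and Lakkaraju (2023) asked whether both requirements can be met. They bounded the difference between the costs of recourse under robust and non-robust models for particular recourse methods. In their experiments, cost rose with the robustness radius and validity eventually fell to zero. They read this as an inherent trade-off, and suggested that robust models make the search for recourse computationally expensive.

Part of this trade-off is unavoidable. If a rejection survives all $\ell_p$ perturbations of radius $\epsilon$, with $p\ge 2$, then reversing it has Euclidean cost at least $\epsilon$. However, a study of particular methods cannot tell whether anything more is lost. When a method fails on a robust model, good recourse may not exist, may be hard to find, or may simply have been missed.

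**Present work.** We answer this question for arbitrary classifiers, when the population comes from a Lipschitz decoder. We determine the worst-case sparsity and query complexity of recourse of bounded Euclidean cost.

| Robustness of the model | Features changed | Label queries |
|---|---|---|
| None, or $\ell_p$ with $p\le 2$ | $\Theta(d)$ | $\Theta(d)$ |
| $\ell_p$ with $2<p<\infty$ | $\Theta(k)$, $k=\min\{d,\epsilon^{-2p/(p-2)}\}$ | $\Theta(k\log(ed/k))$ |
| $\ell_\infty$ | $\Theta(k)$, $k=\min\{d,\epsilon^{-2}\}$ | $\Theta(k\log(ed/k))$ |

Here $\epsilon$ is small. We hold fixed $p$, the acceptance rate, a small fraction of non-robust acceptances, a small additional failure probability, and a sufficiently large cost budget.

Thus $\ell_\infty$ robustness, the kind analyzed by Krishna et al., reduces the number of queries from linear to logarithmic in $d$ (Theorems 1, 3 and 5). The recourse is also valid for other robust labelings that agree with the model, such as a robust ground truth (Theorem 3). Validity can be brought arbitrarily close to one whenever a positive fraction of the population is robustly accepted (Theorem 4). Finally, if the features are independent and that fraction is $\beta$, then on average at most $\log(1/\beta)/(8\epsilon)$ features need to change, and the constant 8 is sharp (Theorem 2).

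## 2 Related Work

**Algorithmic Recourse.** Common methods follow gradients (Wachter et al. 2017), search growing spheres (Laugel et al. 2017), or search the latent space of an autoencoder (Pawelczyk et al. 2020). The closest query guarantee is due to Blanc et al. (2022). For *monotone* models of sensitivity $S$, they find an optimally sparse counterfactual with $S^{O(\Delta)}\log d$ queries, where $\Delta$ is the optimal sparsity. Their guarantee holds for every instance. Ours holds for most of a population, needs no monotonicity, and is linear in the number of features changed. Fokkema et al. (2024) show that recourse can change a prediction without a corresponding change in the true label. Theorem 3 limits this effect for our method.

**Adversarial Examples and Robustness.** Under a Lipschitz decoder, Gaussian concentration puts most points within constant Euclidean distance of any class of constant probability (Fawzi et al. 2018). Etesami et al. (2020) gave algorithmic versions of concentration for product measures. Beigi et al. (2025) reached a dimension-free distance in Gaussian space with polynomially many queries in the dimension. For a robust model, thresholding such a displacement already gives a sparse recourse. Our main task is to do so with logarithmically many queries, which are too few to find the displacement itself. Tramèr and Boneh (2019) showed that $\ell_\infty$ and $\ell_1$ robustness exclude each other on a particular distribution. Theorem 2 is a sharp relative of this statement for $\ell_\infty$ and $\ell_0$.

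**Intersections between Adversarial ML and Model Explanations.** Hardy et al. (2023) found that adaptive training radii largely avoid the cost increase reported by Krishna et al. Chalasani et al. (2020) related $\ell_\infty$ training to sparse attributions, with proofs for one-layer models. Boreiko et al. (2022) obtained sparse counterfactuals from robust image classifiers empirically. Austin (2016) proved that $\ell_\infty$-Lipschitz functions on suitable product spaces are close to functions of boundedly many coordinates. The number given by his proof is exponential in a power of the inverse accuracy.

**Sampling Techniques.** Our method discretizes the drift of Föllmer (1985), whose use for transport inequalities is explained by Lehec (2013). Monte Carlo versions of this and related drifts appear in Huang et al. (2021) and Zhu et al. (2026). Vence-Nogueira (2026) gives dimension-free query bounds for sampling Gaussian tilts. These samplers produce a fresh point, whereas recourse must stay close to a given one. We borrow geometric time steps from the analysis of diffusion models (Benton et al. 2024). The idea of absorbing estimation error into injected Gaussian noise appears in Das et al. (2023).

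## 3 Preliminaries

**Notation.** We write $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, KL for relative entropy, and TV for total variation distance. The number of nonzero entries of $\zeta$ is $\|\zeta\|_0$. Logarithms are natural. Unless stated otherwise, $2<p\le\infty$. For $p=\infty$ we read $1/p$ as $0$ and $2p/(p-2)$ as $2$.

**Population.** An individual is $x=G(z)\in\mathbb R^d$, where $z\sim\gamma$ and the decoder $G:\mathbb R^n\to\mathbb R^d$ is Lipschitz for the Euclidean norms. We choose units so that $G$ is 1-Lipschitz. The latent dimension $n$ is arbitrary. This setting includes correlated Gaussians, the uniform law on a cube, and neural decoders. Krishna et al. also assume a Lipschitz decoder in their analysis of C-CHVAE.

**Adversarially Robust Models.** A model is any Borel function $f:\mathbb R^d\to\{0,1\}$ that is not identically 1. The label 1 means acceptance. The *margin*
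$$m_f(x)=\inf\{\|u\|_p: f(x+u)=0\}$$
is 1-Lipschitz for $\ell_p$, and $m_f(x)>0$ implies $f(x)=1$. The *acceptance rate* and the *robust acceptance rate* at radius $\epsilon>0$ are
$$\alpha=\Pr(f(x)=1),\qquad \beta=\Pr(m_f(x)>\epsilon).$$
Thus $\beta/\alpha$ is the fraction of acceptances that are robust. We assume nothing about rejections.

**Algorithmic Recourse.** A recourse method receives the latent code $z$. If only $x$ is known, a sample of $z$ given $x$ serves equally well. The method may evaluate $G$ and query the label $f$ at any point, and it returns a change $\zeta$. Its *cost* is $\|\zeta\|_2$, its *sparsity* is $\|\zeta\|_0$, and its *validity* is $\Pr(f(x+\zeta)=1)$. This probability is over the whole population and the method's randomness. The failure rate among rejected individuals is therefore at most $(1-\text{validity})/(1-\alpha)$.

Our methods take a lower bound $\alpha_*\in(0,\alpha]$ and an accuracy $\delta\in(0,1/4)$. Throughout,
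$$\Lambda=\log\frac1{\alpha_*\delta},\qquad R=\sqrt{12\Lambda}.$$

## 4 Our Theoretical Analysis

We first construct the method and bound its cost, sparsity and number of queries (Section 4.1). We then show that it is valid for robust models (Section 4.2). Complete proofs are in Appendix A.

### 4.1 Cost Analysis

The first step moves $z$ to a typical accepted code $y$. The move consists of a short displacement, which we cannot observe, and a small amount of noise in every coordinate. For later use, we allow randomized labels and also run the move backward.

**Lemma 1** (Transport with a dimension-free number of queries). *Let $0<\sigma\le1/2$. Let $F:\mathbb R^n\to[0,1]$ be Borel, with $\alpha=\int F\,d\gamma\ge\alpha_*$. Suppose that at any point $a$ we can toss a coin with heads probability $F(a)$. There is a law $\pi$ of triples $(z,y,y')$ with the following properties.*

*(a) For some $0<\vartheta\le4\sigma$, the pair $(y,y')$ has density $F(y)/\alpha$ with respect to the law of two jointly Gaussian standard vectors with cross-covariance $(\cos\vartheta)I$.*

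*(b) $\pi(\|y'-z\|_2>R)\le3\delta$.*

*(c) There are algorithms $\mathrm{Fwd}$ and $\mathrm{Bwd}$, each tossing at most $\lceil72\Lambda^2/(\alpha_*\delta^5\sigma^2)\rceil$ coins, that approximate the law of $(z,y)$ under $\pi$. If $z\sim\gamma$, then $(z,\mathrm{Fwd}(z))$ is within $5\delta$ of it in TV. If $y\sim F\gamma/\alpha$, then $(\mathrm{Bwd}(y),y)$ is within $3\delta$ of it.*

*Proof Sketch.* We write $z$ as the endpoint of a Gaussian random walk and steer the walk toward acceptance. The drift at each step is the mean of a law that we can sample by rejection. Estimating this mean in Euclidean norm would take order $n$ samples. Instead, we replace a small part of each increment with fresh noise and let the sampling error supply some of that noise. By the entropy power inequality, the resulting change in law is bounded independently of $n$. See Appendix A.1. ∎

*Implications:* The difference $y-z$ can have length of order $\sigma\sqrt n$, so it is not yet a usable recourse. The next step removes the noise.

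Fix $1\le k\le d$. Put $\bar p=p$ if $p<\infty$ and $\bar p=2$ if $p=\infty$, and choose
$$\sigma^{-2}=32k\big(\log(2d/k)+\Lambda+\bar p\big).\tag{1}$$
Let $\zeta(z,y)$ keep the $k$ entries of $G(y)-G(z)$ of largest absolute value, and set the others to zero. If the result has Euclidean norm greater than $R+2$, put $\zeta(z,y)=0$ instead. Define
$$\epsilon_k=(R+6)\,k^{1/p-1/2}\quad(k<d),\qquad \epsilon_d=0.$$

**Lemma 2** (Thresholding preserves robust scores). *Let $\pi$ be the law from Lemma 1, with $\sigma$ as in (1). For every $\varphi:\mathbb R^d\to\mathbb R$ that is 1-Lipschitz for $\ell_p$,*
$$\pi\Big(\big|\varphi(G(z)+\zeta(z,y))-\varphi(G(y))\big|>\epsilon_k\Big)\le6\delta .$$
*If $k=d$, then $G(z)+\zeta(z,y)=G(y)$ with $\pi$-probability at least $1-6\delta$.*

*Proof Sketch.* The noise contributes little to any $k$ coordinates. The discarded part of the hidden displacement has bounded Euclidean norm and mostly small entries. It is therefore small in $\ell_p$, since $p>2$. See Appendix A.2. ∎

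**Definition 1** (Transport-and-Threshold). Given $z$, compute $y=\mathrm{Fwd}(z)$ with $F=f\circ G$ and $\sigma$ as in (1). Return $\zeta=\zeta(z,y)$.

**Theorem 1** (Cost, sparsity and queries for any model). *Let $f$ have acceptance rate at least $\alpha_*$, and let $1\le k\le d$. Transport-and-Threshold makes at most*
$$Q=C_p\,\frac{\Lambda^3}{\alpha_*\delta^5}\;k\log\frac{ed}{k}$$
*label queries, where $C_p$ depends only on $p$. Its output always satisfies*
$$\|\zeta\|_0\le k,\qquad\|\zeta\|_2\le R+2 .$$
*For every $\varphi$ that is 1-Lipschitz for $\ell_p$ and every $t\in\mathbb R$,*
$$\Pr\big(\varphi(x+\zeta)>t-\epsilon_k\big)\ \ge\ \Pr\big(\varphi(x)>t\mid f(x)=1\big)-11\delta.\tag{2}$$
*Apart from evaluations of $f$ and $G$, the method uses $\mathrm{poly}(Q,n,d)$ arithmetic operations and Gaussian draws.*

*Proof.* The query bound follows from Lemma 1(c) and (1). The cost, sparsity and running time follow from the construction. Under $\pi$, the point $G(y)$ has the law of $x$ given $f(x)=1$. Lemma 2 therefore gives (2) under $\pi$, with error $6\delta$. Passing from $\pi$ to $(z,\mathrm{Fwd}(z))$ adds $5\delta$. ∎

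*Implications:* After changing $k$ features each, the population scores about as well as those who were actually accepted. This holds for every $\ell_p$-Lipschitz score, although the method never evaluates that score. The cost bound does not depend on $d$, $n$ or $k$.

When features are independent, even fewer need to change, provided that each may change by a large amount. Measuring independent continuous features by their quantiles makes $x$ uniform on a cube.

**Theorem 2** (Sharp sparsity for independent features). *Let $x$ be uniform on $[0,1]^d$, let $p=\infty$, and suppose that $\beta>0$. Put*
$$\mathrm{sp}(x)=\min\{\|x'-x\|_0: x'\in[0,1]^d,\ f(x')=1\}.$$
*Then, for every $k\ge0$,*
$$\mathbb E\,\mathrm{sp}(x)\le\frac{\log(1/\beta)}{8\epsilon},\qquad \Pr(\mathrm{sp}(x)\ge k)\le\frac{e^{-4\epsilon k}}{\beta}.$$
*The constant 8 cannot be increased.*

*Proof Sketch.* We prove a one-dimensional transport inequality in which moves of size at most $\epsilon$ are free and larger moves cost one. The bound is linear in the relative entropy, so it passes to products with no dependence on $d$. See Appendix A.3. ∎

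*Implications:* Suppose that 30% of the population stays accepted when every feature may move by five percentile points. Then at most 3.01 features need to change on average, whatever the model and the dimension. Without robustness, concentration in Hamming distance gives only order $\sqrt d$ (Marton 1986), and a majority vote needs that many.

### 4.2 Validity Analysis

From now on, we take
$$k=\min\Big\{d,\ \Big\lceil\big((R+6)/\epsilon\big)^{2p/(p-2)}\Big\rceil\Big\},\tag{3}$$
so that $\epsilon_k\le\epsilon$.

**Theorem 3** (Validity for robust models). *With $k$ as in (3), Transport-and-Threshold satisfies*
$$\Pr(f(x+\zeta)=1)\ \ge\ \beta/\alpha-11\delta .$$
*More generally, for every model $\tilde f$,*
$$\Pr(\tilde f(x+\zeta)=1)\ \ge\ \Pr\big(m_{\tilde f}(x)>\epsilon\mid f(x)=1\big)-11\delta.$$
*With $k=d$, the validity is at least $1-11\delta$ without any robustness assumption.*

*Proof.* Apply (2) with $\varphi=m_{\tilde f}$ and $t=\epsilon$. A positive margin implies acceptance, which gives the second claim. The first is the case $\tilde f=f$. The last follows from Lemma 1(c) and the final sentence of Lemma 2, since $f(G(y))=1$ almost surely under $\pi$. ∎

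*Implications:* The guaranteed validity increases with the fraction of robust acceptances. The model $\tilde f$, which is never queried, can be a retrained model or the ground truth. If most accepted individuals are truly qualified with margin $\epsilon$, then most individuals are truly qualified after following the recourse.

Adversarial training often leaves $\beta/\alpha$ well below one. The next result covers that case using labels alone, without robustness certificates.

**Theorem 4** (Any robust fraction suffices). *Suppose that $\beta\ge\beta_*>0$, and let $0<\eta<1/4$. Set*
$$J=\Big\lceil\frac2\eta\log\frac2{\beta_*}\Big\rceil,\qquad\alpha_*=\frac{\beta_*}2,\qquad\delta=\frac{\eta\beta_*}{18J}.$$
*Let $k$ be as in (3) and $Q$ as in Theorem 1. There is a method with validity at least $1-\eta$, sparsity at most $k$ and cost at most $R+2$ that makes at most $(Q+2)^J$ label queries.*

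*Proof Sketch.* From an accepted code $y$, we run the transport backward and test whether the resulting sparse recourse is valid. Robust codes almost always pass. Discarding the codes that fail gives a new, randomized target. The target cannot shrink substantially in each of $J$ rounds, because it retains most of the robust codes. In a round where it barely shrinks, the forward method is almost always valid. See Appendix A.4. ∎

*Implications:* For fixed $p$, $\epsilon$, $\beta_*$ and $\eta$, the number of queries is polylogarithmic in $d$. The cost is $O\big(\sqrt{\log(2/(\beta_*\eta))}\big)$. In our setting, therefore, robustness cannot force validity to collapse at a fixed, sufficiently large budget. That can happen only if the model robustly accepts almost nobody, as when training drives it toward constant rejection.

## 5 Optimality of Our Bounds

We now show that the dependence on $\epsilon$ and $d$ in Theorems 1 and 3 is optimal, even for linear models. Let $G$ be the identity, so that $x\sim N(0,I_d)$. For $1\le K\le d$, let $W_K$ consist of the vectors with exactly $K$ nonzero entries, each equal to $\pm K^{-1/2}$. Put $f_w(x)=\mathbf 1\{\langle w,x\rangle\ge0\}$.

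**Theorem 5** (Matching lower bounds). *Let $1\le p\le\infty$ and $r\ge1$. Each $f_w$ with $w\in W_K$ has $\alpha=1/2$ and $\beta/\alpha\ge1-\epsilon K^{1/2-1/p}$.*

*(a) If half of the rejected individuals have a valid recourse of cost at most $r$ and sparsity at most $k$, then $k\ge K/(4r^2)$.*

*(b) Suppose that a randomized method makes at most $q$ label queries. Suppose also that, for every $w\in W_K$, it gives a random rejected individual a valid recourse of cost at most $r$ with probability at least $1/2$. Then*
$$q\ge c_rK\log(ed/K)-3,$$
*where $c_r>0$ depends only on $r$. The recourse is not required to be sparse.*

*Proof Sketch.* Part (a) is the Cauchy–Schwarz inequality. Part (b) is a counting argument of the kind used in compressed sensing. The method has at most $2^q$ possible outputs, and each output helps for only a tiny fraction of $W_K$. See Appendix A.5. ∎

*Implications:* Fix a small $\eta>0$ and let $\epsilon\le\eta$. For $p>2$, take $K=\min\{d,\lfloor(\eta/\epsilon)^{2p/(p-2)}\rfloor\}$. Then $\beta/\alpha\ge1-\eta$, and $K$ is within a constant factor of (3). For $p\le2$, the choice $K=d$ already gives $\beta/\alpha\ge1-\eta$. Together with Theorems 1 and 3, this proves every entry of the table in Section 1.

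## 6 Conclusion

In this work, we determined what adversarial robustness guarantees about recourse for arbitrary models under a Lipschitz decoder. A robust rejection costs at least $\epsilon$ to reverse. In return, $\ell_p$ robustness with $p>2$ ensures recourse whose cost and sparsity are bounded independently of the dimension, and which can be found with logarithmically many label queries. Two questions remain open. Can the number of queries in Theorem 4 be made polynomial in $1/\beta_*$ and $1/\eta$? Can the sparsity in Theorem 2 be attained with logarithmically many queries?

## A Proofs for Sections 4 and 5

We write $|\cdot|$ for the Euclidean norm. We use Pinsker's inequality $\mathrm{TV}^2\le\mathrm{KL}/2$, the chain rule for KL, and the following standard facts.

**(F1)** If $\nu$ has mean $b$, then $\mathrm{KL}(\nu\|\gamma)=\mathrm{KL}(\nu\|N(b,I))+|b|^2/2$.

**(F2)** (Gross 1975.) If $\nu$ has a smooth positive density, then $\mathrm{KL}(\nu\|\gamma)\le\frac12\int|\nabla\log(d\nu/d\gamma)|^2d\nu$.

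**(F3)** (Entropy power inequality; see Dembo et al. 1991.) If the vectors $\xi_i$ are independent and centered, and $\sum c_i^2=1$, then
$$\mathrm{KL}\Big(\sum c_i\xi_i\,\Big\|\,\gamma\Big)\le\sum c_i^2\,\mathrm{KL}(\xi_i\|\gamma).$$

**(F4)** (Maurey–Pisier; see Pisier 1986.) Let $Y,Y'$ be jointly Gaussian standard vectors with cross-covariance $(\cos\vartheta)I$, where $\vartheta>0$. If $\psi$ is 1-Lipschitz, then
$$\Pr(|\psi(Y)-\psi(Y')|>t)\le2e^{-t^2/2\vartheta^2}.$$

To see (F4), take an independent standard vector $Y^\perp$ and put $Y_s=Y\cos s+Y^\perp\sin s$, so that we may take $Y'=Y_\vartheta$. The derivative $\dot Y_s$ is standard and independent of $Y_s$. For smooth $\psi$, Jensen's inequality applied to $\int_0^\vartheta\langle\nabla\psi(Y_s),\dot Y_s\rangle ds$ gives $\mathbb Ee^{\lambda(\psi(Y')-\psi(Y))}\le e^{\lambda^2\vartheta^2/2}$. The general case follows by approximation.

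### A.1 Proof for Lemma 1

**Step 1: Parameters.** Let $\kappa=\delta^2/(2\Lambda)$ and $\tau_j=(1-\kappa)^j$. Let $T$ be the first index with $\tau_T\le\sigma^2$. For $j<T$, put
$$h_j=\kappa\tau_j,\qquad s_j^2=\frac{\sigma^2}{\sqrt{\tau_j}}\le\frac12,\qquad N_j=\Big\lceil\frac{\tau_j^{1/4}}{\kappa\sigma^2}\Big\rceil .$$
Put $h_T=\tau_T$ and $s_T=1$. For all $j\le T$, let $\rho_j=\sqrt{1-s_j^2}$. Note that $\sum_{i\ge j}h_i=\tau_j$.

For $0<b\le1$ we have $1-(1-\kappa)^b\ge b\kappa$, and hence $\sum_j\kappa\tau_j^b\le1/b$. The number rounded up in $N_j$ is at least one. Therefore
$$\sum_{j\le T}h_js_j^2\le3\sigma^2,\qquad\sum_{j<T}\frac{\kappa}{N_js_j^2}\le4\kappa,\qquad1+\sum_{j<T}N_j\le N:=\frac9{\kappa^2\sigma^2}.\tag{4}$$

For a path $u=(u_0,\dots,u_T)$ of vectors in $\mathbb R^n$, write $X_j=\sum_{i<j}\sqrt{h_i}\,u_i$ and $y=X_{T+1}$. Under $P_0$, the $u_j$ are independent standard Gaussians. Let $P$ have density $F(y)/\alpha$ with respect to $P_0$. For $j\le T$, define
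$$M_j(a)=\int F(a+\sqrt{\tau_j}\,\xi)\,\gamma(d\xi),\qquad\nu_j(d\xi)=\frac{F(X_j+\sqrt{\tau_j}\,\xi)}{M_j(X_j)}\,\gamma(d\xi).$$
Each $M_j$ is smooth and positive. The mean of $\nu_j$ is $b_j=\sqrt{\tau_j}\,\nabla\log M_j(X_j)$. Put $\mu_j=\sqrt\kappa\,b_j$.

Under $P$ and given the past, $u_T$ has law $\nu_T$. For $j<T$, the conditional density of $u_j$ with respect to $\gamma$ is
$$M_{j+1}(X_j+\sqrt{h_j}\,u_j)/M_j(X_j).$$
By Gaussian integration by parts, its conditional mean is $\sqrt{h_j}\,\nabla\log M_j(X_j)=\mu_j$.

**Step 2: Gaussian steps approximate $P$.** Define $P'$ by drawing $u_j\sim N(\mu_j,I)$ successively for $j<T$, and then $u_T\sim\nu_T$.

Let $D_j$ be the expected relative entropy, with respect to $\gamma$, of the conditional law of $u_j$ under $P$. Let $a_j=\mathbb E_P|\mu_j|^2/2$. The chain rule gives
$$\sum_{j\le T}D_j=\mathrm{KL}(P\|P_0)\le\log(1/\alpha)\le\Lambda.$$
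By (F1), $a_j\le D_j$ for $j<T$, and $a_T\le\kappa D_T$. By (F2), for $j<T$,
$$D_j\le\frac{h_j}{2}\,\mathbb E_P|\nabla\log M_{j+1}(X_{j+1})|^2=\frac{a_{j+1}}{1-\kappa}.$$
Using (F1) again,
$$\mathrm{KL}(P\|P')=\sum_{j<T}(D_j-a_j)\le\sum_{j<T}(\kappa D_j+a_{j+1}-a_j)\le\kappa\sum_{j\le T}D_j\le\frac{\delta^2}2 .$$
Thus
$$\mathrm{TV}(P,P')\le\delta/2.\tag{5}$$

**Step 3: The law $\pi$ and parts (a) and (b).** Draw $u\sim P$ and independent standard vectors $g_0,\dots,g_T$. Set
$$w_j=\rho_j(u_j-\mu_j)+s_jg_j,\qquad z=\sum_{j\le T}\sqrt{h_j}\,w_j,\qquad y'=\sum_{j\le T}\sqrt{h_j}\,(\rho_ju_j+s_jg_j).\tag{6}$$
Let $\pi$ be the law of $(z,y,y')$.

If $u$ had law $P_0$, then $y$ and $y'$ would be jointly Gaussian and standard, with correlation $\cos\vartheta=\sum h_j\rho_j\in[0,1)$. Since $1-\rho_j\le s_j^2$, (4) gives
$$2\vartheta^2/\pi^2\le1-\cos\vartheta\le3\sigma^2,$$
where $\pi$ denotes the usual constant in this display only. Hence $\vartheta\le4\sigma$, which proves (a).

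For (b), note that $y'-z=\sum_{j<T}\sqrt{h_j}\,\rho_j\mu_j$. By the Cauchy–Schwarz inequality, $|y'-z|^2\le V:=\sum_{j<T}|\mu_j|^2$. Put
$$Z=\exp\Big(\sum_{j<T}\langle\mu_j,u_j\rangle-\frac V2\Big).$$
Since $\mathbb E_{P_0}Z=1$ and $P\le P_0/\alpha$, we have $P(Z\ge e^\Lambda)\le e^{-\Lambda}/\alpha\le\delta$. Also,
$$Z^{-1/2}e^{V/8}=\exp\Big(-\frac12\sum_{j<T}\langle\mu_j,u_j-\mu_j\rangle-\frac V8\Big)$$
has expectation one under $P'$. It exceeds $e^\Lambda$ on the event $\{Z<e^\Lambda,\ V>12\Lambda\}$. That event therefore has $P'$-probability at most $e^{-\Lambda}\le\delta$. By (5), $P(V>R^2)\le5\delta/2$, which proves (b).

**Step 4: The algorithms.** To sample $\nu_j$, draw $\xi\sim\gamma$ and toss the coin at $X_j+\sqrt{\tau_j}\,\xi$, repeating until it shows heads. For $j<T$, let $\bar\xi_j$ be the average of $N_j$ such samples. For $0\le c\le1$, define
$$H_j(c)=c\sqrt\kappa\,\bar\xi_j+\sqrt{s_j^2-c^2\kappa/N_j}\;g_j',$$
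where $g_j'$ is a fresh standard vector. The square root is real by (4).

To *split* a vector $a$ means to draw independent standard vectors $v_0,\dots,v_T$ and return the sequence
$$v_j+\sqrt{h_j}\,\Big(a-\sum_i\sqrt{h_i}\,v_i\Big),\qquad 0\le j\le T.$$
This samples $P_0$ conditioned on the endpoint being $a$.

- $\mathrm{Fwd}(z)$: Split $z$ into $(w_j)$. For $j=0,\dots,T-1$, set $u_j=\rho_jw_j+H_j(1)$. Draw $u_T\sim\nu_T$, and return $X_{T+1}$.
- $\mathrm{Bwd}(y)$: Split $y$ into $(u_j)$. For $j<T$, set $w_j=\rho_ju_j-H_j(\rho_j)$. Draw $w_T\sim\gamma$, and return $\sum_j\sqrt{h_j}\,w_j$.

Either algorithm stops and returns its input if it has not finished after $\lceil2Ne^\Lambda\rceil$ tosses. This is the number stated in (c).

**Step 5: Absorbing the sampling error.** Given $X_j$, the vector $(H_j(c)-c\mu_j)/s_j$ is a linear combination of $N_j$ independent centered samples of $\nu_j$ and one standard Gaussian. The squared coefficients sum to one. Those of the samples sum to $c^2\kappa/(N_js_j^2)$. Since $F\le1$, we have $\mathrm{KL}(\nu_j\|\gamma)\le\log(1/M_j(X_j))$. By (F1), centering does not increase this quantity. Hence (F3) gives
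$$\mathrm{KL}\big(H_j(c)\,\big\|\,N(c\mu_j,s_j^2I)\big)\le\frac{\kappa}{N_js_j^2}\log\frac1{M_j(X_j)}.\tag{7}$$

Call step $j\le T$ *good* if $M_j(X_j)\ge e^{-\Lambda}$, and *bad* otherwise. We record three bounds.

(i) By (4), the right sides of (7) sum to at most $4\kappa\Lambda=2\delta^2$ over the good steps $j<T$.

(ii) Under $P$, a bad step occurs with probability at most $\delta$. Indeed, if $E_j$ is the event that $j$ is the first bad step, then
$$P(E_j)=\mathbb E_{P_0}[M_j(X_j)\mathbf 1_{E_j}]/\alpha\le\delta P_0(E_j),$$
and the events $E_j$ are disjoint.

(iii) The probability of running out of tosses before any bad step is at most $\delta$. In a good step, each toss shows heads with conditional probability at least $e^{-\Lambda}$. At most $N$ heads are needed in total. The Chernoff bound gives failure probability at most $e^{-N/4}\le\delta$.

**Step 6: Part (c).** For $\mathrm{Bwd}$ with $y\sim F\gamma/\alpha$, the split path has law $P$. Condition on a path with no bad step, and ignore the limit on tosses. By (7), (i) and Pinsker's inequality, $(w_j)$ is within $\delta$ in TV of its conditional law in (6). Adding (ii) and (iii) gives the bound $3\delta$.

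For $\mathrm{Fwd}$ with $z\sim\gamma$, the $w_j$ are independent standard vectors. Consider first the *exact* process, which has no limit on tosses and uses $\mu_j+s_jg_j'$ in place of $H_j(1)$. For $j<T$, put
$$B_j=\rho_jw_j+s_jg_j',\qquad g_j=s_jw_j-\rho_jg_j',$$
and put $g_T=w_T$. All these vectors are independent and standard. For $j<T$, they satisfy $u_j=\mu_j+B_j$ and $w_j=\rho_jB_j+s_jg_j$. So $u$ has law $P'$, it is independent of $(g_j)$, and the formulas for $w_j$ and $z$ in (6) hold. By (5), the exact pair $(z,y)$ is within $\delta/2$ of its law under $\pi$.

Next, consider the *hybrid* process, also without a limit on tosses, which uses $H_j(1)$ in good steps and the exact rule in bad steps. By (7), (i) and the chain rule, its law of $(w,u)$ is within $\delta$ in TV of the exact one. By (5) and (ii), it meets a bad step with probability at most $5\delta/2$. It can be coupled to agree with $\mathrm{Fwd}$ until a bad step occurs or the tosses run out. By (iii), the two then differ with probability at most $7\delta/2$. The total error is at most $7\delta/2+\delta+\delta/2=5\delta$. ∎

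### A.2 Proof for Lemma 2

Let $\theta=k^{-1/2}$ and $\lambda=\log(2d/k)+\Lambda+\bar p$. By (1), $\vartheta^2\le16\sigma^2=\theta^2/(2\lambda)$. Lemma 1(a) and (F4) give, for every 1-Lipschitz $\psi$ and every $t\ge0$,
$$\pi\big(|\psi(y)-\psi(y')|>\theta+t\big)\le\frac2\alpha e^{-\lambda}e^{-t^2/2\vartheta^2}\le\frac{\delta k}d\,e^{-t^2/2\vartheta^2}.\tag{8}$$
This applies to each coordinate of $G$. It also applies to $\varphi\circ G$, because $\|\cdot\|_p\le|\cdot|$.

Write $\Delta=G(y)-G(z)=v+\omega$, where
$$v=G(y')-G(z),\qquad \omega=G(y)-G(y').$$
Let $\chi_i=(|\omega_i|-\theta)_+$. For $q\in\{2,\bar p\}$, integrating (8) gives
$$\mathbb E_\pi\|\chi\|_q^q\le\delta k\,(2\vartheta^2)^{q/2}\,\Gamma(q/2+1)\le\delta k\,(q\vartheta^2)^{q/2}\le\delta k\,\theta^q .$$
Here we used $\Gamma(s+1)\le s^s$ for $s\ge1$, and $q\le\lambda$. By Lemma 1(b), Markov's inequality and (8), with probability at least $1-6\delta$ we have
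$$|v|\le R,\qquad\|\chi\|_q\le k^{1/q}\theta\ \text{ for }q\in\{2,\bar p\},\qquad|\varphi(G(y))-\varphi(G(y'))|\le\theta.$$
We work on this event.

Let $I$ index the $k$ entries of $\Delta$ that are kept. Then
$$|\Delta_I|\le|v|+\sqrt k\,\theta+|\chi|\le R+2.$$
Hence $\zeta=\Delta_I$, and $|\Delta_i|\le(R+2)\theta$ for every $i\notin I$.

If $k=d$, then $G(z)+\zeta=G(y)$. If $k<d$ and $p=\infty$, then $\|G(z)+\zeta-G(y)\|_\infty\le(R+2)\theta\le\epsilon_k$. Both cases give the claim.

Suppose now that $k<d$ and $p<\infty$. We compare with $G(y')$, using
$$G(z)+\zeta-G(y')=\omega_I-v_{I^c}.$$
For $i\in I$, we have $|\omega_i|\le\theta+\chi_i$. For $i\notin I$, we have $|v_i|\le|\Delta_i|+|\omega_i|\le(R+3)\theta+\chi_i$, and so
$$|v_i|\le\min\{|v_i|,(R+3)\theta\}+\chi_i.$$
The inequality $\|a\|_p\le|a|^{2/p}\|a\|_\infty^{1-2/p}$ now gives
$$\|\omega_I-v_{I^c}\|_p\le k^{1/p}\theta+R^{2/p}\big((R+3)\theta\big)^{1-2/p}+\|\chi\|_p\le(R+5)\,k^{1/p-1/2}.$$
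Adding $|\varphi(G(y))-\varphi(G(y'))|\le\theta\le k^{1/p-1/2}$ completes the proof. ∎

### A.3 Proof for Theorem 2

**One dimension.** Let $U$ be the uniform law on $[0,1]$, and let $\nu$ be another law on $[0,1]$. Strassen's theorem (1965) states that the minimum of $\Pr(|X-Y|>\epsilon)$ over couplings of $U$ and $\nu$ is
$$\sup_{S\text{ closed}}\big(\nu(S)-U(S^\epsilon)\big),$$
where $S^\epsilon$ is the closed $\epsilon$-neighborhood of $S$ in $[0,1]$.

If $S$ is empty or $S^\epsilon=[0,1]$, the difference is at most zero. Otherwise, some point lies at distance greater than $\epsilon$ from $S$. The segment joining it to a nearest point of $S$ contains an interval of length $\epsilon$ in $S^\epsilon\setminus S$. Hence $U(S^\epsilon)\ge U(S)+\epsilon$. The minimum is therefore at most
$$\big(\mathrm{TV}(\nu,U)-\epsilon\big)_+\le\frac{\mathrm{TV}(\nu,U)^2}{4\epsilon}\le\frac{\mathrm{KL}(\nu\|U)}{8\epsilon}.$$

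**Products.** We apply Marton's tensorization argument (Marton 1986; Gozlan and Léonard 2010). Given a law $\nu$ on $[0,1]^d$, proceed through the coordinates, coupling $U$ optimally with the conditional law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. By the chain rule, this gives a coupling of $X\sim U^d$ and $Y\sim\nu$ with
$$\mathbb E\,\#\{i:|X_i-Y_i|>\epsilon\}\le\frac{\mathrm{KL}(\nu\|U^d)}{8\epsilon}.\tag{9}$$

Take $\nu$ to be $U^d$ conditioned on $A=\{m_f>\epsilon\}$. Its relative entropy is $\log(1/\beta)$. Replace $X_i$ by $Y_i$ in each coordinate counted in (9). The resulting point is within $\epsilon$ of $Y\in A$ in $\ell_\infty$, so it is accepted. This proves the bound on $\mathbb E\,\mathrm{sp}(x)$. The function $\mathrm{sp}$ is Lebesgue measurable because its sublevel sets are projections of Borel sets.

For the tail bound, suppose that $B=\{\mathrm{sp}\ge k\}$ has positive measure. Apply (9) with radius $\epsilon/2$ to $U^d$ conditioned on $A$, and to $U^d$ conditioned on $B$. Glue the two couplings along $U^d$. Every point of $B$ differs from every point of $A$ by more than $\epsilon$ in at least $k$ coordinates. Each such coordinate is counted in at least one of the two couplings. Hence
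$$k\le\frac{\log(1/\beta)+\log(1/U^d(B))}{4\epsilon},$$
which is the stated bound.

**Sharpness.** For $\epsilon<1/4$, let $f$ accept when at least $(1/2+2\epsilon)d$ features exceed $1/2-\epsilon$. On average, $(1/2+\epsilon)d$ features do so. Thus $\mathbb E\,\mathrm{sp}(x)\ge\epsilon d$.

An individual with at least $(1/2+2\epsilon)d$ features above $1/2$ has margin greater than $\epsilon$. The binomial large deviation estimate then gives
$$\log(1/\beta)\le\big(8\epsilon^2+O(\epsilon^4)\big)d+o(d).$$
Letting $d\to\infty$ and then $\epsilon\to0$ shows that 8 cannot be increased. ∎

### A.4 Proof for Theorem 4

Say that a pair $(z,y)$ *succeeds* if $f(G(z)+\zeta(z,y))=1$. We define functions $F_j:\mathbb R^n\to[0,1]$ recursively. Write $\mathrm{Fwd}_j$ and $\mathrm{Bwd}_j$ for the algorithms of Lemma 1 run with $F_j$, with $\sigma$ as in (1). Put $F_0=f\circ G$ and
$$F_{j+1}(y)=F_j(y)\cdot\Pr\big((\mathrm{Bwd}_j(y),y)\text{ succeeds}\big).$$
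Given $z$, the method computes $y_j=\mathrm{Fwd}_j(z)$ for each $j<J$. It returns $\zeta(z,y_j)$ for the first pair that succeeds, and $0$ if none does. The bounds on sparsity and cost hold by construction.

**Queries.** A coin for $F_{j+1}$ can be tossed with at most $Q+1$ coins for $F_j$ and one label query. By induction, a coin for $F_j$ takes at most $(Q+2)^j$ label queries. The total is at most
$$\sum_{j<J}(Q+1)(Q+2)^j\le(Q+2)^J.$$

**The robust codes survive.** Let $A=\{y:m_f(G(y))>\epsilon\}$, and put
$$\alpha_j=\int F_j\,d\gamma,\qquad\beta_j=\int_AF_j\,d\gamma .$$
Then $\beta_0=\beta\ge\beta_*$. Suppose that $\alpha_j\ge\alpha_*$, so that Lemmas 1 and 2 apply to $F_j$. Draw $y\sim F_j\gamma/\alpha_j$ and put $z=\mathrm{Bwd}_j(y)$. Apply Lemma 2 with $\varphi=m_f$, recalling that $\epsilon_k\le\epsilon$, and then apply Lemma 1(c). This gives
$$\Pr\big(y\in A\text{ and }(z,y)\text{ does not succeed}\big)\le9\delta.$$
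The left side equals $(\beta_j-\beta_{j+1})/\alpha_j$, so $\beta_{j+1}\ge\beta_j-9\delta$. Since $9\delta J\le\beta_*/2$, induction gives $\alpha_j\ge\beta_j\ge\beta_*/2=\alpha_*$ for all $j\le J$.

**Some round is almost always valid.** The ratio $\alpha_{j+1}/\alpha_j$ is the probability that the backward pair above succeeds. The product of these ratios over $j<J$ is $\alpha_J/\alpha_0\ge\beta_*/2$. Hence some $j<J$ satisfies
$$\frac{\alpha_{j+1}}{\alpha_j}\ge\Big(\frac{\beta_*}2\Big)^{1/J}\ge1-\frac{\log(2/\beta_*)}J\ge1-\frac\eta2 .$$
By Lemma 1(c), the forward and backward pairs for this $j$ are within $8\delta\le\eta/2$ in TV. Thus $(z,\mathrm{Fwd}_j(z))$ succeeds with probability at least $1-\eta$. ∎

### A.5 Proof for Theorem 5

The norm of $w$ dual to $\ell_p$ is $K^{1/2-1/p}$, so $m_{f_w}(x)=\langle w,x\rangle_+/K^{1/2-1/p}$. The variable $\langle w,x\rangle$ is standard normal. Conditioned on its sign, it has density at most one. This gives the claims about $\alpha$ and $\beta/\alpha$.

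**(a)** If $\|\zeta\|_0\le k$ and $|\zeta|\le r$, then $\langle w,\zeta\rangle\le r\sqrt{k/K}$. At most a fraction $r\sqrt{k/K}$ of the rejected individuals can therefore be helped. If this fraction is at least $1/2$, then $k\ge K/(4r^2)$.

**(b)** Draw $w$ uniformly from $W_K$, independently of $x$. With probability at least $1/4$, the individual is rejected and receives a valid recourse of cost at most $r$. Also, $\Pr(-0.3<\langle w,x\rangle<0)<1/8$. So with probability at least $1/8$, the output satisfies $|\zeta|\le r$ and $\langle w,\zeta\rangle\ge0.3$.

Once $x$ and the method's randomness are fixed, there are at most $2^q$ possible outputs, and $w$ is still uniform. With $c=0.3/r$, a union bound gives
$$\frac18\le2^q\sup_{|v|\le1}\Pr_w(\langle w,v\rangle\ge c).\tag{10}$$

Fix $v$ with $|v|\le1$, and let $S$ be the support of $w$. Hoeffding's inequality, conditionally on $S$, gives
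$$\Pr_w(\langle w,v\rangle\ge c)\le e^{-c^2K/2}.\tag{11}$$

For a second bound, let $H=\{i:|v_i|>c/(2\sqrt K)\}$, so that $\#H\le4K/c^2$. The coordinates outside $H$ contribute at most $c/2$ to $\langle w,v\rangle$. Those in $H$ contribute at most $\sqrt{\#(S\cap H)/K}$. Thus $\langle w,v\rangle\ge c$ requires $\#(S\cap H)\ge j:=\lceil c^2K/4\rceil$. This has probability at most
$$\binom{\#H}{j}\Big(\frac Kd\Big)^j\le\Big(\frac{16e}{c^4}\cdot\frac Kd\Big)^j .$$

Let $D=(16e/c^4)^2$. If $d/K\ge D$, the last expression is at most $(K/d)^{c^2K/8}$. If $d/K<D$, then $\log(ed/K)\le\log(eD)$, and we use (11). In both cases, the supremum in (10) is at most $2^{-c_rK\log(ed/K)}$ for some $c_r>0$ that depends only on $r$. Substituting into (10) proves (b). ∎

## B Broader Impact and Limitations

Our results are theoretical, and we report no experiments. They do not contradict the observation that adversarial training raises the cost of the nearest counterfactual. They bound the cost for most of a population, and they do not promise each individual a cheapest recourse.

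The methods require the decoder and the latent code. We assume that every feature is continuous and can be changed. If the classes are widely separated, the decoder has a large Lipschitz constant, which weakens the bounds in the original units. We have not optimized the dependence on $\delta$, and the constants are too large for direct use on low-dimensional data. The query lower bound concerns labels and does not cover access to real-valued scores or gradients.

Finally, a sparse recourse can also be used as a sparse attack. Theorem 3 shows that our method usually changes the true label when that label is robust and agrees with the model. This protects the decision maker only when the reported changes have really been made.
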